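# Low-Rank PSD Approximation with a Prescribed Diagonal, in Input-Sparsity Time and Polynomial in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximation by low-rank positive semidefinite (PSD) matrices whose diagonal is fixed in advance. With unit diagonal, this is the nearest low-rank correlation matrix problem. Given symmetric $A\in\mathbb R^{n\times n}$, a nonnegative vector $d$, a rank $k$, and $\varepsilon>0$, our algorithm finds with constant probability a PSD matrix of rank at most $k$ and diagonal exactly $d$, whose Frobenius distance to $A$ is within a factor $1+\varepsilon$ of the least possible. It runs in time
$$O(\mathtt{nnz}(A))+n\,\mathrm{poly}(k/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(k)\log\kappa,$$
where $\log\kappa$ measures the numerical precision needed. The problem is NP-hard already for $k=1$, so a superpolynomial dependence on $1/\varepsilon$ is expected. The dependence on the rank, however, is a fixed polynomial. We obtain a similar scheme for s-stress multidimensional scaling in any target dimension. We also show that the standard Lagrangian bound for the problem is always within a factor $2+\sqrt2$ of the optimum.

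## 1 Introduction

The diagonal of a PSD matrix is often known exactly, even when the other entries are noisy. A correlation matrix has unit diagonal, as does a Gaussian kernel matrix, and the diagonal of a covariance matrix holds the variances. A low-rank substitute for such a matrix may have to keep that diagonal to be usable.

Clarkson and Woodruff [9] showed that low-rank approximation can be made to respect positive semidefiniteness at little cost. In time $O(\mathtt{nnz}(A))+n\,\mathrm{poly}(k/\varepsilon)$, where $\mathtt{nnz}(A)$ counts the nonzero entries of $A$, they find a rank-$k$ PSD matrix nearly as close to $A$ as the best one, $A_{k,+}$. We ask whether the diagonal can be respected too, with the same kind of guarantee and a running time that is still polynomial in $k$.

The matrix $A_{k,+}$ is no longer a usable benchmark. Let $A$ be the direct sum of an all-ones matrix of order $n-1$ and the matrix $[1]$. Then $\|A-A_{1,+}\|_F^2=1$, while every rank-one correlation matrix has squared error at least $2(n-1)$. We must therefore compete with the constrained optimum, which is NP-hard to compute.

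Without the rank bound the problem is convex [19]. With it, there is a substantial numerical literature, including Lagrangian methods [25], majorization [20], Riemannian optimization [16], and penalty methods [13]. These methods can sometimes certify that their output is optimal, but they come with no worst-case approximation ratio. For $k=1$ and $\pm1$ inputs, the problem is correlation clustering with two clusters, which has an approximation scheme [15]. Guarantees are also known for maximizing a PSD linear objective over rank-$k$ correlation matrices [7], but they do not bound the distance to $A$ in relative terms. We know of no published algorithm with a bounded ratio for general $k$.

Experience with other hard variants of low-rank approximation suggests that an approximation scheme should take time exponential in $k$. The schemes for entrywise $\ell_p$ and $\ell_0$ error do [5, 10]. For $k$-means, which is also a constrained Frobenius approximation problem, there is no approximation scheme for unbounded $k$ unless P = NP [3]. The diagonal constraint turns out to behave differently.

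### 1.1 Our results

Call $X\in\mathbb R^{n\times k}$ *feasible* if $XX^\top$ has diagonal $d$. Let $\mu$ be the minimum of $\|A-XX^\top\|_F$ over feasible $X$. Put $\kappa\equiv2+\|d\|_1/\mu$, or $\kappa\equiv2$ if $\mu=0$.

**Theorem 1** *[Quoting Theorem 17] For symmetric $A\in\mathbb R^{n\times n}$, nonnegative $d\in\mathbb R^n$, integer $k\ge1$, and $\varepsilon\in(0,1)$, a feasible $X$ with $\|A-XX^\top\|_F^2\le(1+\varepsilon)\mu^2$ can be found with probability at least $9/10$ in time*
$$O(\mathtt{nnz}(A))+n\,\mathrm{poly}(k/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(k)\log\kappa .$$

In this theorem:

- the degrees of the polynomials are absolute constants;
- neither the rank bound nor the diagonal constraint is relaxed;
- $A$ may be indefinite, and no incoherence or eigenvalue gap is assumed;
- the precision factor $\log\kappa$ multiplies only the cost of a subproblem with $\mathrm{poly}(k/\varepsilon)$ rows.

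For integer data, $\log\kappa$ is polynomial in the input length. Indeed, if $\mu>0$, then either the diagonal of $A$ differs from $d$ and $\mu\ge1$, or $A\ne A_{k,+}$ and $\mu$ is at least the smallest nonzero singular value of $A$.

The Lagrangian bound of Zhang and Wu [25] is known to be exact under an eigenvalue separation condition. We bound its gap on all inputs.

**Theorem 2** *[Quoting Theorem 7] The value $\mathrm{REL}$ of the convex relaxation of §3 satisfies $\mathrm{REL}\le\mu^2\le(2+\sqrt2)\,\mathrm{REL}$.*

For positive $d$, $\mathrm{REL}$ equals the Lagrangian bound; see the proof of Lemma 10.

Our last result concerns multidimensional scaling. For $X$ with rows $x_i$, let $\mathcal D(X)$ have entries $\|x_i-x_j\|^2$. The *s-stress* problem [23] is to minimize $\|D-\mathcal D(X)\|_F$ over $X\in\mathbb R^{n\times k}$. Let $\mu_D$ be the minimum.

**Theorem 3** *[Quoting Theorem 18] For symmetric $D$ with $\mu_D>0$, a matrix $X\in\mathbb R^{n\times k}$ with $\|D-\mathcal D(X)\|_F\le(1+\varepsilon)\mu_D$ can be found with constant probability in time*
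$$O(n^2)+n\,\mathrm{poly}(k/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(k)\log(2n\|D\|_F/\mu_D).$$

Earlier work on s-stress gives iterative methods [21] and an error analysis of classical scaling [22]. For related embedding objectives, there are schemes with additive error in fixed dimension [1].

### 1.2 Techniques, and Outline

In §3 we relax the problem using the convex envelope of the squared Frobenius norm on rank-$k$ PSD matrices. This envelope is known [2, 17]. We round by taking a rank-$k$ part of the relaxed solution and adding independent mean-zero noise that gives each row its required length.

In §4 we show that rounding loses almost nothing, provided the relaxed solution nearly annihilates a subspace of dimension $\mathrm{poly}(1/\varepsilon)$ inside the leading eigenspace of $A$. The optimum annihilates such a subspace, but guessing it directly takes time exponential in $k$.

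The main step, in §5, avoids that cost. For each guess, the Lagrange multipliers of the diagonal constraints act significantly on only $\mathrm{poly}(1/\varepsilon)$ of the relevant directions. Outside those, directions with nearly equal eigenvalues are interchangeable, and random ones will do. Thus a guess that is right on the directions known so far either succeeds or reveals more of the unknown subspace. Progress is measured by an energy increment, in the manner of Frieze and Kannan [11].

In §6 we reduce the number of rows to $\mathrm{poly}(k/\varepsilon)$, using the algorithm of [9], leverage-score sampling, and Blackwell's approachability argument [6]. Multidimensional scaling is treated in §7, and the dependence on $\varepsilon$ in §8.

## 2 Notation and Preliminaries

We write $\langle B,C\rangle\equiv\mathtt{tr}\,B^\top C$. For symmetric $B$, the matrices $B_k$ and $B_{k,+}$ are its best approximations of rank at most $k$, without and with the PSD constraint. The latter keeps the positive eigenvalues among the $k$ largest [9, Lemma 19], so
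$$\max\{2\langle B,Y\rangle-\|Y\|_F^2:\ Y\succeq0,\ \mathrm{rk}(Y)\le k\}=\|B_{k,+}\|_F^2.\tag{1}$$

Rows of $X$ are written as column vectors $x_i$, so feasibility means $\|x_i\|^2=d_i$ for all $i$. The *cost* of $X$ is $f(X)\equiv\|A-XX^\top\|_F^2$. Fix an optimal feasible $X^*$, and let $Y^*\equiv X^*X^{*\top}$. Then
$$\|A-A_k\|_F\le\|A-A_{k,+}\|_F\le\mu.$$
We may assume that $k\le n$, padding with zero columns otherwise, and that $\varepsilon$ is below a small absolute constant. All constants in $O(\cdot)$ are absolute.

Overwriting the diagonal of $A$ with $d$ lowers the cost of every feasible matrix by the same amount. **In §§3–5 we assume that $A_{ii}=d_i$.**

A *frame* is a matrix with orthonormal columns, and $P_{\mathcal C}$ is the orthogonal projection onto a subspace $\mathcal C$. If $\mathcal R$ is a uniformly random $r$-dimensional subspace of an $m$-dimensional space $\mathcal C$, then $(P_{\mathcal R})_{ii}=\rho\,(P_{\mathcal C})_{ii}$ for a beta variable $\rho$ with
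$$\mathbf E\rho=r/m,\qquad \mathrm{Var}\,\rho\le2r/m^2.\tag{2}$$

We count operations on real numbers, and treat an eigendecomposition as taking time polynomial in the order of the matrix. Minimizing a quadratic function over a sphere in $\mathbb R^k$ reduces to an eigenvalue problem [12], and so takes $\mathrm{poly}(k)$ time.

We use Theorems 18 and 21 of [9]. For symmetric $A$, they find in time $O(\mathtt{nnz}(A))+n\,\mathrm{poly}(k/\varepsilon)$, in factored form:

- a symmetric matrix of rank at most $k$ with squared error at most $(1+\varepsilon)\|A-A_k\|_F^2$;
- a PSD matrix of rank at most $k$ with squared error at most $(1+\varepsilon)\|A-A_{k,+}\|_F^2$.

Their success probability can be raised to $0.99$ by repeating a constant number of times and comparing sketched residuals.

## 3 A Convex Relaxation

Let $Y=\sum_jy_ju_ju_j^\top$ be PSD, with eigenvalues $y_1\ge\dots\ge y_n$. If $\mathrm{rk}(Y)>k$, define the *level* $\theta>0$ of $Y$, and weights $p_j$, by
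$$p_j\equiv\min(1,y_j/\theta),\qquad\sum_jp_j=k.$$
Otherwise put $\theta\equiv0$, with $p_j\equiv1$ for $j\le k$ and $p_j\equiv0$ for $j>k$. Let
$$v\equiv\sum_jp_j(1-p_j),\qquad \phi(Y)\equiv\sum_jy_j\max(y_j,\theta)=\|Y\|_F^2+\theta^2v,$$
$$F(Y)\equiv\|A\|_F^2-2\langle A,Y\rangle+\phi(Y)=\|A-Y\|_F^2+\theta^2v.$$
Let $\mathcal Y$ be the set of PSD matrices with diagonal $d$, and let $\mathrm{REL}\equiv\min_{\mathcal Y}F$. Since $F(XX^\top)=f(X)$, we have $\mathrm{REL}\le\mu^2$.

The next lemma is known in other forms [2, 17].

**Lemma 4** *(a) Every PSD $Y$ is the mean of a random PSD matrix $Y'$ whose eigenvalues are always $\max(y_j,\theta)$ for $j\le k$, followed by zeros. Moreover $\|Y'\|_F^2=\phi(Y)$, and so $F(Y)=\mathbf E\|A-Y'\|_F^2$.*

*(b) The function $\phi$ is convex on the PSD cone, with subgradient $2\sum_j\max(y_j,\theta)u_ju_j^\top$ at $Y$.*

**Proof:** The vector $p$ is a convex combination of $0/1$ vectors with $k$ ones. So there is a random $k$-element set $S$ with $\Pr[j\in S]=p_j$. Take
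$$Y'\equiv\sum_{j\in S}\max(y_j,\theta)u_ju_j^\top.$$
Every $j$ with $y_j>\theta$ belongs to $S$, and $p_j\max(y_j,\theta)=y_j$. This gives (a).

By (a) and (1), $\phi(Y)\ge2\langle B,Y\rangle-\|B_{k,+}\|_F^2$ for all symmetric $B$. For $B=\sum_j\max(y_j,\theta)u_ju_j^\top$ we have $\langle B,Y\rangle=\|B_{k,+}\|_F^2=\phi(Y)$, so equality holds. Thus $\phi$ is a maximum of affine functions, and (b) follows. ■

**Lemma 5** *Let $M\in\mathbb R^{n\times k}$ have rows with $s_i\equiv d_i-\|m_i\|^2\ge0$. Let $\Omega$ be a nonnegative diagonal $k\times k$ matrix of trace $\sum_is_i$. We can sample in polynomial time a feasible $X$ with*
$$\mathbf Ef(X)\le\|A-MM^\top\|_F^2+2\langle M^\top M,\Omega\rangle+\|\Omega\|_F^2.$$

**Proof:** If $\Omega=0$, take $X=M$. Otherwise treat the rows independently. For row $i$, choose $j$ with probability $\Omega_{jj}/\mathtt{tr}\,\Omega$. The equation $z^2+2M_{ij}z=s_i$ has real roots with product $-s_i\le0$, so we can choose a random root $z$ with mean zero. Then $\mathbf Ez^2=s_i$.

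The vector $x_i\equiv m_i+ze_j$ has squared length $d_i$, mean $m_i$, and covariance $\Sigma_i=s_i\Omega/\mathtt{tr}\,\Omega$. For $i\ne l$,
$$\mathbf E(A_{il}-x_i^\top x_l)^2=(A_{il}-m_i^\top m_l)^2+m_i^\top\Sigma_lm_i+m_l^\top\Sigma_im_l+\langle\Sigma_i,\Sigma_l\rangle.$$
For $i=l$ the left side is zero and the right side is nonnegative. Now sum over all $i$ and $l$. ■

**Lemma 6** *Given $Y\in\mathcal Y$ and $M\in\mathbb R^{n\times k}$ with $MM^\top\preceq Y$, we can sample in polynomial time a feasible $X$ with*
$$\mathbf Ef(X)\le F(Y)+2\langle A,Y-MM^\top\rangle.$$

**Proof:** Rotate $M$ so that $M^\top M$ is diagonal, with entries $g_1\ge\dots\ge g_k$. Then $g_j\le y_j$. Put $\Omega_{jj}\equiv\max(y_j,\theta)-g_j$. By Lemma 4(a), $\mathtt{tr}\,\Omega=\mathtt{tr}\,Y-\|M\|_F^2$ and $\|M^\top M+\Omega\|_F^2=\phi(Y)$. The bound of Lemma 5 is therefore $\|A\|_F^2-2\langle A,MM^\top\rangle+\phi(Y)$. ■

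**Theorem 7** $\mathrm{REL}\le\mu^2\le(2+\sqrt2)\,\mathrm{REL}$.

**Proof:** Let $Y$ minimize $F$ over $\mathcal Y$, and put $a\equiv\|A-Y\|_F$ and $b\equiv\theta\sqrt v$. Then $b^2=\mathbf E\|Y'-Y\|_F^2\ge\|Y-Y_k\|_F^2$, so
$$\langle A,Y-Y_k\rangle=\|Y-Y_k\|_F^2+\langle A-Y,Y-Y_k\rangle\le b^2+ab.$$
Lemma 6 with $MM^\top=Y_k$ gives $\mu^2\le a^2+2ab+3b^2\le(2+\sqrt2)(a^2+b^2)$. Restoring the original diagonal of $A$ adds the same nonnegative constant to $\mu^2$ and $\mathrm{REL}$. ■

## 4 Rounding with Small Loss

In this section and the next, we assume that $\mu\le1$ and aim for cost $\mu^2+O(\varepsilon)$. The rounding depends on the level of the relaxed solution.

**Lemma 8** *If $Y\in\mathcal Y$ has $F(Y)\le4$ and level $\theta\le\varepsilon^4$, we can sample in polynomial time a feasible $X$ with $\mathbf Ef(X)\le F(Y)+O(\varepsilon)$.*

**Proof:** If $\theta=0$, factor $Y$. Otherwise let $\eta\equiv\varepsilon^2$, and call a quantity *negligible* if it is $O(\eta v+\eta^{-3})$. Since $\theta^2v\le4$ and $\theta^2\le\eta^4$, a negligible quantity times $\theta^2$ is $O(\eta)$.

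Call $j$ *top* if $p_j=1$, *middle* if $\eta\le p_j<1$, and *low* if $p_j<\eta$. Split $Y$ accordingly as
$$Y=Y_{\rm top}+\theta\Pi_{\rm mid}+\theta\Pi_{\rm low},$$
and split $v$ as $v_{\rm mid}+v_{\rm low}$. The trace $w$ of $\Pi_{\rm low}$ is at most $2v$. Both $\|\Pi_{\rm low}\|_F^2$ and $w-v_{\rm low}$ are at most $\eta w$, and so are negligible.

*A random projection in place of $\Pi_{\rm mid}$.* Sort the middle indices into at most $\eta^{-2}$ nonempty groups, so that the $p_j$ in a group differ by at most $\eta^2$. For group $b$, of size $m_b$ and mean weight $\bar p_b$, put $r_b\equiv\lfloor m_b\bar p_b\rfloor$ and $q_b\equiv r_b/m_b$. Choose a uniformly random $r_b$-dimensional subspace of the span of the group's eigenvectors. Let $U$ be a frame spanning the sum of these subspaces. Put $\Pi\equiv UU^\top$ and $\bar\Pi\equiv\mathbf E\Pi$.

Each $p_j$ is within $\min(\eta^2,1-p_j)$ of the largest weight in its group. The square of this distance is at most $\eta^2\min(p_j,1-p_j)\le2\eta^2p_j(1-p_j)$. Hence
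$$\sum_b\sum_{j\in b}(p_j-\bar p_b)^2\le2\eta^2v.$$
Since $|q_b-\bar p_b|\le1/m_b$, it follows that
$$\|\Pi_{\rm mid}-\bar\Pi\|_F^2=\sum_b\sum_{j\in b}(p_j-q_b)^2\le2\eta^2v+\eta^{-2},\tag{3}$$
$$\mathbf E\|\Pi-\bar\Pi\|_F^2=\sum_bm_bq_b(1-q_b)\le v_{\rm mid}+2\eta^2v+\eta^{-2}.\tag{4}$$

*Correcting the row lengths.* Let $c_i\equiv(\Pi_{\rm mid})_{ii}$ and $h^2\equiv\sum_i(\sqrt{\Pi_{ii}}-\sqrt{c_i})^2$. A beta variable $\rho$ for group $b$ has $\mathbf E(\sqrt\rho-\sqrt{q_b})^2\le2/m_b$, by (2). Apply the reverse triangle inequality for each $i$, first to vectors indexed by groups and then to vectors indexed by middle $j$. This gives
$$\mathbf E\sum_i\Big(\sqrt{\Pi_{ii}}-\sqrt{\bar\Pi_{ii}}\Big)^2\le\sum_bm_b\cdot\frac2{m_b}\le2\eta^{-2},$$
$$\sum_i\Big(\sqrt{\bar\Pi_{ii}}-\sqrt{c_i}\Big)^2\le\sum_b\sum_{j\in b}(\sqrt{q_b}-\sqrt{p_j})^2\le\eta^{-1}\|\Pi_{\rm mid}-\bar\Pi\|_F^2.$$
By (3), $\mathbf Eh^2$ is negligible.

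Obtain $\tilde U$ by multiplying each nonzero row $i$ of $U$ by $\min(2,\sqrt{c_i/\Pi_{ii}})$. Then $\|\tilde U\|_2\le2$ and $\|\tilde U-U\|_F\le h$, so $\|\tilde U\tilde U^\top-\Pi\|_F\le3h$. Row $i$ of $\tilde U$ has squared length at most $c_i$, with equality unless $c_i>4\Pi_{ii}$. Thus the total shortfall $\delta\equiv\sum_ic_i-\|\tilde U\|_F^2$ is at most $4h^2$.

*Adding noise.* Let $k'$ be $k$ minus the number of top indices, and let $k_0\equiv k'-\sum_br_b$. Then $w\le k_0\le k'$ and $\delta+\|\tilde U\|_F^2\le k'$. Form $M$ from the columns $\sqrt{y_j}\,u_j$ for top $j$, the columns of $\sqrt\theta\,\tilde U$, and $k_0$ zero columns. Let $\Omega$ spread mass $\theta w$ evenly over the zero columns, and a further $\theta\delta$ evenly over all $k'$ non-top columns. Lemma 5 applies, and
$$2\langle M^\top M,\Omega\rangle+\|\Omega\|_F^2\le2\theta^2\delta+\theta^2(w+3\delta).$$
The expectation of the right side is at most $\theta^2v_{\rm low}+O(\eta)$. Also,
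$$A-MM^\top=\big[A-Y+\theta(\bar\Pi-\Pi)\big]+\theta\big[(\Pi_{\rm mid}-\bar\Pi)+\Pi_{\rm low}+(\Pi-\tilde U\tilde U^\top)\big].$$
By (4), the first term has expected squared norm at most $\|A-Y\|_F^2+\theta^2v_{\rm mid}+O(\eta)$, which is $O(1)$. The second has expected squared norm $O(\eta)$. Cauchy–Schwarz now gives $\mathbf Ef(X)\le F(Y)+O(\sqrt\eta)$. ■

For larger levels we add a penalty to the relaxation. Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $A$, and put
$$\alpha\equiv\varepsilon^5,\qquad t\equiv|\{j>k:a_j>\alpha\}|.$$
Since $\sum_{j>k}a_j^2\le\mu^2\le1$, we have $t\le\varepsilon^{-10}$. Let $Z$ be the frame of the first $k+t$ eigenvectors. For a frame $N\in\mathbb R^{n\times t}$ in the columnspace of $Z$, define the convex function
$$F_N(Y)\equiv F(Y)+6\,\mathtt{tr}\,N^\top YN.$$
If $t=0$, then $F_N=F$.

**Lemma 9** *If $Y\in\mathcal Y$ has $F_N(Y)\le4$, we can sample in polynomial time a feasible $X$ with $\mathbf Ef(X)\le F_N(Y)+O(\varepsilon)$.*

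**Proof:** By Lemma 8 we may assume $\theta>\varepsilon^4$. Let $Q$ hold the top $k$ right singular vectors of $Z^\top Y^{1/2}$. Put $M\equiv Y^{1/2}Q$ and $E\equiv Y-MM^\top$, so that $0\preceq E\preceq Y$.

The matrix $Z^\top EZ$ is the part of $Z^\top YZ$ belonging to its $t$ smallest eigenvalues $s_1,\dots,s_t$. Their sum is at most $\delta\equiv\mathtt{tr}\,N^\top YN\le2/3$. Since $\|A-Y\|_2\le2$,
$$\langle Z^\top AZ,Z^\top EZ\rangle\le\sum_ls_l(s_l+2)\le3\delta.$$
The projection $\bar P\equiv I-ZZ^\top$ commutes with $A$, and $\bar PA\preceq\alpha\bar P$. Hence
$$\langle A,E\rangle\le3\delta+\alpha\,\mathtt{tr}\,\bar PY.$$

The matrix $Y'$ of Lemma 4 satisfies $\theta Y'\preceq(Y')^2$, and $\|\bar PA\|_F\le1$. Therefore
$$\theta\,\mathtt{tr}\,\bar PY\le\mathbf E\|\bar PY'\|_F^2\le\mathbf E(\|A-Y'\|_F+1)^2\le9.$$
So $2\langle A,E\rangle\le6\delta+18\varepsilon$, and Lemma 6 completes the proof. ■

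## 5 Finding a Good Frame

It remains to find a frame $N$ with $\min_{\mathcal Y}F_N\le\mu^2+O(\varepsilon)$. We work with the dual. For $\nu\in\mathbb R^n$ and arbitrary $X\in\mathbb R^{n\times k}$, let
$$\mathcal L_N(X,\nu)\equiv f(X)+6\|N^\top X\|_F^2-2\sum_i\nu_i(\|x_i\|^2-d_i).$$
By (1), its minimum over $X$ is
$$g_N(\nu)=\|A\|_F^2+2\nu^\top d-\big\|[A+\mathrm{Diag}(\nu)-3NN^\top]_{k,+}\big\|_F^2.$$

We may assume that every $d_i$ is at least $\varepsilon^2/(n(1+\|d\|_1))$. To see this, consider the rows and columns with smaller $d_i$. For any feasible $X$, the entries of $XX^\top$ in these rows and columns have Frobenius norm at most $2\varepsilon$. Those of $A$ therefore have norm at most $1+2\varepsilon$, and their contribution to $f(X)$ varies by only $O(\varepsilon)$ over feasible $X$. We delete these indices, and give them arbitrary vectors of the right lengths at the end. All definitions refer to the instance that remains.

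**Lemma 10** *Given $N$, we can find $Y\in\mathcal Y$ and $\nu\in\mathbb R^n$ with $g_N(\nu)\ge0$ and $F_N(Y)\le g_N(\nu)+\varepsilon$, in time $\mathrm{poly}(n)\log((2+\|d\|_1)/\varepsilon)$.*

**Proof:** By Lemma 4(a), $g_N(\nu)$ is also the minimum of $F_N(Y)-2\sum_i\nu_i(Y_{ii}-d_i)$ over all PSD $Y$. So $g_N$ is the dual function of the convex problem $\min_{\mathcal Y}F_N$. Since $\mathrm{Diag}(d)\succ0$, the optimal values agree and the dual optimum is attained.

We have $\|A\|_F\le1+\|d\|_1$ and $F(Y)\le(\|A\|_F+\mathtt{tr}\,Y)^2$. Testing with $Y=\mathrm{Diag}(d)\pm d_ie_ie_i^\top$ shows that $g_N(\nu)\ge0$ implies $|\nu_i|=O((1+\|d\|_1)^2/d_i)$. Since $g_N(0)\ge0$, the dual may be restricted to a ball of radius polynomial in $n$, $1+\|d\|_1$, and $1/\varepsilon$.

Diagonal scaling turns $\mathcal Y$ into the set of correlation matrices. In its affine hull, that set lies between balls of radii $1$ and $n$ about $I$. Both objectives are polynomially bounded on these domains, and eigendecompositions provide subgradients and separating hyperplanes. The ellipsoid method [8, §2.2] therefore solves both problems to accuracy $\varepsilon/2$ in the stated time. If the resulting $g_N(\nu)$ is negative, replace $\nu$ by zero. ■

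Suppose now that $t\ge1$. Then $Z$ spans exactly the eigenvectors of $A$ with eigenvalue above $\alpha$. Let $\lambda\equiv1/\varepsilon$, and let $P$ be the spectral projection of $A$ for $(\alpha,\lambda]$. Let $D_\nu$ be the diagonal matrix with entries $\min(|\nu_i|,1)$.

The rank of $P$ may be as large as $k+t$, but the following bound does not depend on it.

**Lemma 11** *There is $K=O(t^2\lambda^4/\alpha^2)$ such that $\|D_\nu P\|_F^2\le K$ whenever $PN=N$ and $g_N(\nu)\ge0$.*

**Proof:** Let $H\equiv(X^{*\top}X^*+I)^{1/2}$ and $\Psi\equiv Y^*(Y^*+I)^{-1}$. Then $\ell_i\equiv\Psi_{ii}=\|H^{-1}x_i^*\|^2$. Put
$$q^2\equiv\sum_i(D_\nu)_{ii}^2\,\ell_i.$$
We first show that $q=O(t\lambda)$, and for this we may assume $q\ge1$. Define $X$ by
$$x_i\equiv x_i^*+s_iH^{-2}x_i^*,\qquad s_i\equiv\mathrm{sign}(\nu_i)(D_\nu)_{ii}/q.$$
Then $\|x_i\|^2-d_i=2s_i\ell_i+s_i^2\|H^{-2}x_i^*\|^2$, and the last term is at most $|s_i|\ell_i$. Hence
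$$\sum_i\nu_i(\|x_i\|^2-d_i)\ge\sum_i|\nu_i||s_i|\ell_i\ge q.$$
On the other hand, $\Delta\equiv X-X^*$ has $\|\Delta H\|_F=1$, so
$$\|XX^\top-Y^*\|_F\le2\|X^*\Delta^\top\|_F+\|\Delta\|_F^2\le3.$$
Thus $f(X)\le16$ and $\|N^\top X\|_F^2\le t(\lambda+4)$. Now $0\le\mathcal L_N(X,\nu)\le16+6t(\lambda+4)-2q$ gives the bound on $q$.

Next we use the identity
$$A=\Psi(A+I)+(Y^*+I)^{-1}(A-Y^*),$$
which is checked by multiplying on the left by $Y^*+I$. Since $\Psi^2\preceq\Psi$, we have $\|D_\nu\Psi\|_F\le q$. Therefore
$$\alpha\|D_\nu P\|_F\le\|D_\nu AP\|_F\le(\lambda+1)q+1.$$
The lemma follows. ■

We now describe the search. Its parameters are
$$\xi\equiv\frac{\varepsilon^2}{\lambda t},\quad B\equiv\lceil\lambda/\xi\rceil,\quad r\equiv Bt,\quad\sigma\equiv\frac\varepsilon{\sqrt r},\quad\zeta\equiv\frac\sigma\lambda,\quad\eta\equiv\frac{\sigma^2\zeta^2}{3t},$$
$$T\equiv\lceil t/\eta\rceil+1,\qquad m\equiv\lceil300\,TKBt^2/\eta^2\rceil,$$
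where we take $K\ge1$. Each parameter and its reciprocal is at most $\mathrm{poly}(1/\varepsilon)$.

Divide $(\alpha,\lambda]$ into $B$ intervals of length at most $\xi$. Let $\mathcal E_b$ be the invariant subspace of $A$ for interval $b$, with projection $P_b$. A call of the search receives subspaces $\mathcal F_b\subseteq\mathcal E_b$, initially zero, and proceeds as follows.

1. Let $\mathcal C_b$ be the orthogonal complement of $\mathcal F_b$ in $\mathcal E_b$. Call $b$ *large* if $\dim\mathcal C_b>m$. For large $b$, let $\mathcal R_b$ be a uniformly random $t$-dimensional subspace of $\mathcal C_b$. For other $b$, let $\mathcal R_b\equiv\mathcal C_b$.
2. Form an $\varepsilon$-net, in Frobenius norm, of the $t$-column frames in $\mathcal S\equiv\sum_b(\mathcal F_b+\mathcal R_b)$.
3. For each frame $N$ in the net, obtain $Y$ and $\nu$ from Lemma 10, and record $(N,Y)$. Let $\mathcal T_b$ be spanned by the eigenvectors of $P_bD_\nu^2P_b$ with eigenvalue above $\eta$. Unless the depth has reached $T$, recurse with the subspaces $\mathcal F_b+\mathcal T_b$.

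Lemma 11 gives $\sum_b\dim\mathcal T_b\le K/\eta$. So in every call,
$$\dim\mathcal S\le TK/\eta+Bm=\mathrm{poly}(1/\varepsilon),$$
and the entire search examines $2^{\mathrm{poly}(1/\varepsilon)}$ frames.

For the analysis, fix a $t$-column frame $N_0$ in the columnspace of $Z$ with $X^{*\top}N_0=0$. It exists by a dimension count. Put $N_1\equiv PN_0$. We have $\|AN_0\|_F=\|(A-Y^*)N_0\|_F\le1$, and $N_>\equiv N_0-N_1$ is the component of $N_0$ on eigenvalues above $\lambda$. So $\|N_>\|_F\le\varepsilon$ and $\mathtt{tr}\,N_>^\top AN_>\le\varepsilon$. Since $Y^*\preceq A+I$, we obtain
$$\|N_0-N_1\|_F\le\varepsilon,\qquad\|X^{*\top}N_1\|_F^2=\|X^{*\top}N_>\|_F^2\le2\varepsilon.\tag{5}$$

In a given call, let $G_b\equiv P_{\mathcal C_b}N_1$. The *energy* of the call is $\sum_b\|G_b\|_F^2$, which lies in $[0,t]$. Say that the call is *typical* if
$$\chi\equiv\sum_{b\text{ large}}\ \sum_i\frac{(P_{\mathcal R_b})_{ii}^2}{(P_{\mathcal C_b})_{ii}}\le\frac{\eta^2}K,$$
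where $0/0$ is read as zero. By (2), $\mathbf E\chi\le3Bt^2/m$. So whatever its input, a call is typical with probability at least $1-1/(100T)$.

**Lemma 12** *The net of a typical call contains a frame $N$ for which either the recorded pair has $F_N(Y)\le\mu^2+O(\varepsilon)$, or passing to the subspaces $\mathcal F_b+\mathcal T_b$ lowers the energy by at least $\eta$.*

**Proof:** We construct a reflection that moves $N_1$ close to $\mathcal S$ and nearly commutes with $A$. We then show that, unless the energy falls, the multipliers barely detect this reflection.

*The reflection.* For large $b$, let $\mathcal U_b\subseteq\mathcal C_b$ be spanned by the left singular vectors of $G_b$ with singular value at least $\sigma$. Its dimension is at most $t$. Take principal vectors of the pair $\mathcal U_b,\mathcal R_b$, and change signs as needed. This gives an orthonormal basis $u_l$ of $\mathcal U_b$ and orthonormal vectors $u_l'\in\mathcal R_b$ with
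$$u_l^\top u_j'=0\quad(l\ne j),\qquad u_l^\top u_l'\le0.$$
The vectors $(u_l-u_l')/\|u_l-u_l'\|$ are orthonormal, and each denominator is at least $\sqrt2$.

Collect these vectors, over all large $b$, in a frame $V$ with at most $r$ columns. Put $R\equiv I-2VV^\top$. Then $R$ is symmetric and orthogonal, and it sends each $u_l$ to $u_l'$. It fixes every $\mathcal F_b$, and every $\mathcal C_b$ that is not large.

Each column of $V$ lies in a single $\mathcal E_b$, so $\|AV-V\Lambda\|_F\le\xi\sqrt r$ for some diagonal $\Lambda$. Hence $\|AR-RA\|_F\le4\xi\sqrt r=O(\varepsilon)$, and
$$\|A-RY^*R\|_F\le\mu+O(\varepsilon).\tag{6}$$

*The frame.* The singular values omitted from the $\mathcal U_b$ have total square at most $r\sigma^2=\varepsilon^2$. So $RN_1$ is within $\varepsilon$ of a matrix $N_2$ with columns in $\mathcal S$. By (5), $N_2$ is within $2\varepsilon$ of the frame $RN_0$. It therefore has full rank, and is within $2\varepsilon$ of its own polar factor, which is a frame in $\mathcal S$. Thus the net contains a frame $N$ with $\|N-RN_1\|_F\le4\varepsilon$.

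The columns of $RN-N_1$ lie in the range of $P$, and $\|X^{*\top}P\|_2^2\le\lambda+1$. By (5),
$$\|N^\top RX^*\|_F\le\sqrt{2\varepsilon}+4\varepsilon\sqrt{\lambda+1}=O(\sqrt\varepsilon).\tag{7}$$

*The multipliers.* Let $\nu$ be the vector computed for this $N$, and suppose that the energy falls by less than $\eta$. The decrease is
$$\sum_b\|P_{\mathcal F_b+\mathcal T_b}G_b\|_F^2\ge\sum_b\|P_{\mathcal T_b}G_b\|_F^2.$$
Since $P_bD_\nu^2P_b\preceq P_{\mathcal T_b}+\eta P_b$, we get $\sum_b\|D_\nu G_b\|_F^2\le2\eta t$. Since $G_bG_b^\top\succeq\sigma^2P_{\mathcal U_b}$,
$$\sum_{b\text{ large}}\|D_\nu P_{\mathcal U_b}\|_F^2\le2\eta t/\sigma^2.$$
By Cauchy–Schwarz, Lemma 11, and typicality,
$$\sum_{b\text{ large}}\|D_\nu P_{\mathcal R_b}\|_F^2\le\Big(\chi\sum_{b,i}(D_\nu)_{ii}^4(P_{\mathcal C_b})_{ii}\Big)^{1/2}\le\sqrt{\chi K}\le\eta.$$
This step does not require $\nu$ to be independent of the $\mathcal R_b$. The two bounds give $\|D_\nu V\|_F^2\le3\eta t/\sigma^2=\zeta^2$.

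Obtain $\tilde V$ from $V$ by zeroing the rows $i$ with $|\nu_i|>1$. Then
$$\|V-\tilde V\|_F\le\zeta,\qquad\|\mathrm{Diag}(\nu)\tilde V\|_F\le\zeta.$$
We evaluate the Lagrangian at
$$X\equiv X^*-2\tilde VV^\top X^*=RX^*+\Delta,\qquad\Delta\equiv2(V-\tilde V)V^\top X^*.$$
Both $\|V^\top X^*\|_2^2$ and $\|V^\top Y^*\|_2$ are at most $\lambda+1$. So $\|\Delta\|_F$ and $\|\Delta X^{*\top}\|_F$ are $O(\lambda\zeta)=O(\varepsilon)$. With (6) and (7), this gives
$$f(X)\le\mu^2+O(\varepsilon),\qquad\|N^\top X\|_F^2=O(\varepsilon).$$
Finally, since $X^*$ is feasible,
$$\Big|\sum_i\nu_i(\|x_i\|^2-d_i)\Big|=4\big|\langle\mathrm{Diag}(\nu)\tilde V,\ \tilde VV^\top Y^*V-Y^*V\rangle\big|\le8\zeta(\lambda+1)\sqrt r=O(\varepsilon).$$
Hence $F_N(Y)\le g_N(\nu)+\varepsilon\le\mathcal L_N(X,\nu)+\varepsilon\le\mu^2+O(\varepsilon)$. ■

**Theorem 13** *For symmetric $A$ with any diagonal, if $\mu\le1$, then a feasible $X$ with $f(X)\le\mu^2+O(\varepsilon)$ can be found with probability at least $0.98$ in time*
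$$2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)\log(2+\|d\|_1).$$

**Proof:** Overwrite the diagonal of $A$, and delete the indices with tiny $d_i$, as described above. If $t=0$, Lemma 10 gives $Y$ with $F(Y)\le\mu^2+\varepsilon$.

Otherwise run the search, and consider the branch that always follows the frame constructed in Lemma 12. With probability at least $0.99$, all $T$ calls on this branch are typical. The energy cannot fall by $\eta$ as many as $T$ times. So the recorded pair of least value has $F_N(Y)\le\mu^2+O(\varepsilon)\le4$.

In either case, round using Lemma 9, and apply Markov's inequality to the nonnegative variable $f(X)-\mu^2$. ■

## 6 Reduction to Few Rows

We now reduce the problem to one with $\mathrm{poly}(k/\varepsilon)$ rows. The diagonal of $A$ is again arbitrary, and the auxiliary symbols of §§3–5 are reused.

The first lemma is a form of the Procrustes inequalities of [24, 14].

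**Lemma 14** *Let $W,X\in\mathbb R^{n\times k}$, $\Delta\equiv X-W$, $G\equiv W^\top W$, and $M\equiv\Delta^\top\Delta$. Put $\Phi(M)\equiv\langle G,M\rangle+\|M\|_F^2$. Then*
$$\|XX^\top-WW^\top\|_F^2\le5\Phi(M).$$
*If $W^\top X$ is symmetric PSD, then also*
$$\Phi(M)\le5\|XX^\top-WW^\top\|_F^2.$$

The condition on $W^\top X$ can always be met by multiplying $X$ on the right by an orthogonal matrix, found from an SVD of $W^\top X$. We call this *aligning* $X$ with $W$. It preserves feasibility and cost.

**Proof:** The first bound follows from $\|XX^\top-WW^\top\|_F\le2\langle G,M\rangle^{1/2}+\|M\|_F$. For the second, $C\equiv W^\top\Delta$ is symmetric, and expansion gives
$$\|XX^\top-WW^\top\|_F^2=2\langle G,M\rangle+2\|C\|_F^2+4\langle C,M\rangle+\|M\|_F^2.$$
Subtract $\frac32\langle G+C,M\rangle\ge0$, and use $2\|C\|_F^2+\frac52\langle C,M\rangle\ge-\frac{25}{32}\|M\|_F^2$. What remains is at least $\frac12\langle G,M\rangle+\frac7{32}\|M\|_F^2$. ■

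**Lemma 15** *Let symmetric $\tilde A$ have rank $r_0$ and be given in factored form. Let $\tilde\mu$ be the optimal distance for input $\tilde A$. A feasible $W$ with $\|\tilde A-WW^\top\|_F\le26\tilde\mu$ can be found in $n\,\mathrm{poly}(r_0+k)$ time.*

**Proof:** Compute $W_0$ with $W_0W_0^\top=\tilde A_{k,+}$, and define $G$ and $\Phi$ from $W_0$. We choose rows greedily, as in $\ell_2$ load balancing [4]. Start with $M_0=0$. At step $i$, choose a correction $\delta_i$ that gives row $i$ of $W_0$ squared length $d_i$ and minimizes
$$\Phi(M_{i-1}+\delta_i\delta_i^\top)-\Phi(M_{i-1})=\delta_i^\top(G+2M_{i-1})\delta_i+\|\delta_i\|^4.$$
Then put $M_i\equiv M_{i-1}+\delta_i\delta_i^\top$. On the sphere of allowed corrections, $\|\delta_i\|^2$ is an affine function. So each step minimizes a quadratic over a sphere.

Align an optimal solution with $W_0$. Let $\delta_i^*$ be its corrections, and let $M^*\equiv\sum_i\delta_i^*\delta_i^{*\top}$. Compare each greedy choice with $\delta_i^*$ and sum, using $M_{i-1}\preceq M_n$ and $\sum_i\|\delta_i^*\|^4\le\|M^*\|_F^2$. This gives
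$$\Phi(M_n)\le\Phi(M^*)+2\langle M_n,M^*\rangle\le\Phi(M^*)+2\sqrt{\Phi(M_n)\Phi(M^*)}.$$
So $\Phi(M_n)\le(1+\sqrt2)^2\Phi(M^*)$. Since $\|\tilde A-W_0W_0^\top\|_F\le\tilde\mu$, Lemma 14 gives $\Phi(M^*)\le5(2\tilde\mu)^2$. Applying that lemma again, $\|WW^\top-W_0W_0^\top\|_F\le10(1+\sqrt2)\tilde\mu\le25\tilde\mu$. ■

Suppose now that $W$ is feasible and $\|\tilde A-WW^\top\|_F\le1/2$. Let $Z$ be a frame spanning the columns of $\tilde A$ and $W$. It has $r\le r_0+k$ columns. Write $z_i$ for its rows and $\ell_i\equiv\|z_i\|^2$ for their leverage scores. Indices with $\ell_i=0$ have $d_i=0$ and a zero row of $\tilde A$, and we discard them. Put
$$H\equiv(W^\top W+I)^{1/2},\qquad E_i\equiv\{u\in\mathbb R^k:\|w_i+H^{-1}u\|^2=d_i\}.$$
Each $E_i$ contains zero.

A *list* is a sequence of indices $i_j$ with weights $\omega_j>0$. Let $S$ have rows $\sqrt{\omega_j}\,e_{i_j}^\top$. The *instance* of the list has input $S\tilde AS^\top$ and prescribed diagonal $(\omega_jd_{i_j})_j$. Its feasible matrices are $X=SW+UH^{-1}$, where $U$ has rows $\sqrt{\omega_j}\,u_j$ with $u_j\in E_{i_j}$. For such $X$,
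$$S\tilde AS^\top-XX^\top=[\,SZ\ \ U\,]\,J\,[\,SZ\ \ U\,]^\top,$$
where
$$J\equiv\begin{bmatrix}Z^\top(\tilde A-WW^\top)Z&-Z^\top WH^{-1}\\-H^{-1}W^\top Z&-H^{-2}\end{bmatrix}.$$
Each block of $J$ has spectral norm at most one, so $\|J\|_2\le2$. The cost of $X$ is
$$\psi(\Gamma)\equiv\mathtt{tr}\,J\Gamma J\Gamma,\qquad\Gamma\equiv\sum_j\omega_j\gamma_{i_j}(u_j),\qquad\gamma_i(u)\equiv\begin{bmatrix}z_i\\u\end{bmatrix}\begin{bmatrix}z_i\\u\end{bmatrix}^\top.$$
The function $\psi$ is the same for every list. For symmetric arguments,
$$|\psi(\Gamma)-\psi(\Gamma')|\le4(\|\Gamma\|_F+\|\Gamma'\|_F)\|\Gamma-\Gamma'\|_F.\tag{8}$$
Let $\mathcal K$ be the cone of PSD matrices supported on the lower right $k\times k$ block. Then
$$\psi(\Gamma)\le\psi(\Gamma+Q)\qquad\text{for }\Gamma\succeq0,\ Q\in\mathcal K.\tag{9}$$
Indeed, if $\Gamma=C^\top C$ then $\psi(\Gamma)=\|CJC^\top\|_F^2$. Adding $Q$ appends rows to $C$, which borders $CJC^\top$ with further entries.

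We compare two lists. The *full list* contains each index with weight one. To define the other, let $c$ be a large absolute constant, and put
$$\beta\equiv c(r+k),\qquad\sigma\equiv\varepsilon/\beta^2,\qquad L\equiv5/\sigma^2,\qquad\tau\equiv\varepsilon^2/(L^2\beta^3).$$
Call $i$ *heavy* if $\ell_i>\tau$, and *light* otherwise. The *sampled list* contains each heavy index with weight one. If there are light indices, it also contains $s$ independent samples from them. Index $i$ is drawn with probability $\pi_i$ proportional to $\ell_i$, and receives weight $1/(s\pi_i)$. For $s\ge r/\tau$, every light entry of either list has $\omega_j\ell_{i_j}\le\tau$. In both lists, $\sum_j\omega_j\ell_{i_j}=r$.

**Lemma 16** *For some $s=\mathrm{poly}((r+k)/\varepsilon)$, the following hold with probability at least $0.99$ over the sample. First, $\|SW\|_F^2\le2\|d\|_1$. Second, any feasible matrix of cost at most one for either list can be converted into a feasible matrix for the other, increasing the cost by $O(\varepsilon)$. The conversion takes $n\,\mathrm{poly}((r+k)/\varepsilon)$ time and succeeds with probability at least $0.99$.*

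**Proof:** *What the sample preserves.* Let $\mathcal B$ consist of the symmetric matrices $\Theta$ of order $r+k$ that have $\|\Theta\|_F\le1$ and a PSD lower right block. For $\Theta\in\mathcal B$, define
$$\varphi_i(\Theta)\equiv\min_{u\in E_i}\ \langle\Theta,\gamma_i(u)\rangle+\sigma\|u\|^2.$$
A minimizer $u_i(\Theta)$ is found by minimizing a quadratic over a sphere. Comparison with $u=0$ gives $\|u_i(\Theta)\|\le2\|z_i\|/\sigma$, so
$$\|\gamma_i(u_i(\Theta))\|_F\le L\ell_i.\tag{10}$$
Thus $|\varphi_i|\le2L\ell_i$, and $\varphi_i$ is $L\ell_i$-Lipschitz on $\mathcal B$.

Each sampled term $\omega_j\varphi_{i_j}$ has magnitude at most $2Lr/s$. Apply Hoeffding's inequality on a $\sigma/(4Lr)$-net of $\mathcal B$, which has dimension at most $(r+k)^2$. For suitable polynomial $s$, with probability at least $0.99$,
$$\Big|\sum_{i\text{ light}}\varphi_i(\Theta)-\sum_{j\text{ sampled}}\omega_j\varphi_{i_j}(\Theta)\Big|\le\sigma\qquad\text{for all }\Theta\in\mathcal B.\tag{11}$$
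Assume (11). Taking $\Theta$ supported on the upper left block gives $\|Z^\top S^\top SZ-I\|_F\le\sigma$. In particular,
$$\tfrac12W^\top W\preceq W^\top S^\top SW\preceq2W^\top W,\qquad\|S(\tilde A-WW^\top)S^\top\|_F\le1.$$
This proves the first claim. These bounds also hold for the full list.

*The conversion.* Align the given solution with $SW$, where $S$ belongs to the source list. By Lemma 14 and the last display, its matrix $M$ satisfies $\langle W^\top W,M\rangle+\|M\|_F^2=O(1)$. So $\|U\|_F^2=\langle H^2,M\rangle=O(\sqrt k)$, and its matrix $\Gamma$ has trace at most $\beta$. Let $\Gamma^\circ$ be the part of $\Gamma$ contributed by light entries.

Let $\Gamma(\Theta)$ be the contribution of the light entries of the target list when they all use the vectors $u_i(\Theta)$. By (11), (10), and the definition of $\varphi_i$, every $\Theta\in\mathcal B$ satisfies
$$\langle\Theta,\Gamma(\Theta)-\Gamma^\circ\rangle\le a\equiv\sigma(\beta+1),\qquad\|\Gamma(\Theta)-\Gamma^\circ\|_F\le b\equiv Lr+\beta.$$

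We now use Blackwell's argument [6]. Put $C_m\equiv\sum_{l\le m}(\Gamma(\Theta_l)-\Gamma^\circ)$, and let $\delta_m$ be the distance of $C_m$ from $-\mathcal K$. Let $\Theta_{m+1}$ be the unit direction from the nearest point of $-\mathcal K$ to $C_m$, or zero if $\delta_m=0$. It lies in the polar cone of $-\mathcal K$, and hence in $\mathcal B$. Therefore
$$\delta_{m+1}^2\le\delta_m^2+2a\delta_m+b^2,$$
and induction gives $\delta_m\le am+b\sqrt m$. For $m=\lceil(b\beta/\varepsilon)^2\rceil$, the average of the $\Gamma(\Theta_l)$ is within $O(\varepsilon/\beta)$ of $\Gamma^\circ-Q$ for some $Q\in\mathcal K$.

Keep the vectors $u_j$ of the heavy entries. Each light entry of the target list independently picks a uniform $l\le m$ and uses $u_{i_j}(\Theta_l)$. By (10), the resulting matrix $\Gamma'$ satisfies
$$\mathbf E\|\Gamma'-\mathbf E\Gamma'\|_F^2\le\sum_{j\text{ light}}(L\omega_j\ell_{i_j})^2\le L^2\tau r\le(\varepsilon/\beta)^2.$$
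So with probability at least $0.99$, $\|\Gamma'+Q-\Gamma\|_F=O(\varepsilon/\beta)$. By (9) and (8),
$$\psi(\Gamma')\le\psi(\Gamma'+Q)\le\psi(\Gamma)+O(\varepsilon),$$
as claimed. ■

**Theorem 17** *For symmetric $A\in\mathbb R^{n\times n}$, nonnegative $d\in\mathbb R^n$, integer $k\ge1$, and $\varepsilon\in(0,1)$, a feasible $X$ with $\|A-XX^\top\|_F^2\le(1+\varepsilon)\mu^2$ can be found with probability at least $9/10$ in time*
$$O(\mathtt{nnz}(A))+n\,\mathrm{poly}(k/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(k)\log\kappa .$$

**Proof:** Apply [9, Theorem 18] with rank $r_0\equiv k+\lceil k/\varepsilon^2\rceil$ and accuracy $\varepsilon^2/k$, obtaining $\tilde A$. If $r_0\ge n$, take $\tilde A=A$. Then $\|A-\tilde A\|_F\le2\mu$. As in [18], Weyl's inequalities $\sigma_j(A-\tilde A)\ge\sigma_{j+r_0}(A)$ for $j\ge2$ turn the Frobenius guarantee into a spectral one:
$$\|A-\tilde A\|_2^2\le\sigma_{r_0+1}(A)^2+\frac{\varepsilon^2}k\|A-A_{r_0}\|_F^2\le\frac{2\varepsilon^2\mu^2}k.\tag{12}$$

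Since $\tilde\mu\le3\mu$, Lemma 15 gives a feasible $W$ with $\|A-WW^\top\|_F\le80\mu$. Multiply this residual by a constant number of Gaussian vectors. With probability $0.99$, this yields an estimate $e$ between its Frobenius norm and twice that norm. If $e=0$, return $W$. Otherwise rescale the problem so that $e=1/6$. Now $\mu=\Theta(1)$, $\|d\|_1=O(\kappa)$, and
$$\|\tilde A-WW^\top\|_F\le e+2\mu\le1/2.$$

Form the sampled list, which has $\mathrm{poly}(k/\varepsilon)$ entries. By Lemma 16, its optimal cost is at most $\tilde\mu^2+O(\varepsilon)$, and $\tilde\mu^2\le1/4$. Solve its instance by Theorem 13, and convert the answer back by Lemma 16. Writing $\tilde f$ for the cost with input $\tilde A$, we obtain a feasible $X$ with
$$\tilde f(X)\le\tilde\mu^2+O(\varepsilon)\le\tilde f(X^*)+O(\varepsilon).$$
Both $\tilde f(X)$ and $\tilde f(X^*)$ are $O(1)$. So $XX^\top-Y^*$ has Frobenius norm $O(1)$, and its rank is at most $2k$. By (12),
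$$f(X)-f(X^*)=\tilde f(X)-\tilde f(X^*)-2\langle A-\tilde A,XX^\top-Y^*\rangle\le O(\varepsilon).$$
Since $\mu=\Theta(1)$, dividing $\varepsilon$ by a constant gives the error bound. The failure probabilities sum to less than $1/10$. The call to Theorem 13 accounts for the last term of the running time, and the other steps for the first two. ■

## 7 Multidimensional Scaling

A bounded part of Euclidean space is nearly isometric to a part of a large sphere. The radius will enter Theorem 17 only through $\log\kappa$, so we can afford to make it very large.

**Theorem 18** *For symmetric $D$ with $\mu_D>0$, a matrix $X\in\mathbb R^{n\times k}$ with $\|D-\mathcal D(X)\|_F\le(1+\varepsilon)\mu_D$ can be found with constant probability in time*
$$O(n^2)+n\,\mathrm{poly}(k/\varepsilon)+2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(k)\log(2n\|D\|_F/\mu_D).$$

**Proof:** Scale so that $\|D\|_F=1$, which gives $\mu_D\le1$. We first estimate $\mu_D$ crudely. Let $C\equiv I-\mathbf1\mathbf1^\top/n$ and $B\equiv-CDC/2$. A centered optimal configuration $X_D$ has $\|B-X_DX_D^\top\|_F\le\mu_D/2$. So [9, Theorem 21] finds $W$ with $\|B-WW^\top\|_F\le\mu_D$.

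The linear map taking $XX^\top$ to $\mathcal D(X)$ has norm at most $4\sqrt n$. Hence
$$\mu_D\le\|D-\mathcal D(W)\|_F\le7\sqrt n\,\mu_D.$$
Estimating this residual with Gaussian vectors gives a number $e$ with $\mu_D/(14\sqrt n)\le e\le\mu_D$.

Put $R^2\equiv9n/(\varepsilon e)$. Apply Theorem 17 with rank $k+1$, all $d_i=R^2$, and $A\equiv R^2\mathbf1\mathbf1^\top-D/2$. A feasible $\hat X$ is a configuration on the sphere of radius $R$, and
$$A-\hat X\hat X^\top=(\mathcal D(\hat X)-D)/2.$$

Consider any configuration whose squared-distance matrix is within $2$ of $D$. Its squared distances are at most $3$. If it lies in $\mathbb R^k$, translate it so that $x_1=0$, and lift $x_i$ to $(x_i,\sqrt{R^2-\|x_i\|^2})$. If it lies on the sphere, project it onto the tangent space at its first point.

In both cases the added or removed coordinate varies by at most $3/R$. So the matrix of squared distances changes by at most $9n/R^2\le\varepsilon\mu_D$ in Frobenius norm. It follows that the spherical instance has $\mu=(1\pm\varepsilon)\mu_D/2$, and that projecting the computed solution gives error $(1+O(\varepsilon))\mu_D$. Finally, $\kappa\le\mathrm{poly}(n/(\varepsilon\mu_D))$. ■

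## 8 No Fully Polynomial Scheme

The familiar link between rank-one correlation matrices and cuts explains the exponential term in Theorem 17.

**Theorem 19** *Even for $k=1$, unit diagonal, and entries in $\{0,\pm1\}$, no randomized algorithm achieves the guarantee of Theorem 17 in $\mathrm{poly}(n/\varepsilon)$ time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, none does so in $2^{o(1/\sqrt\varepsilon)}\mathrm{poly}(n)$ time.*

**Proof:** Let $A$ be the identity minus the adjacency matrix of a graph with $n$ vertices and $m$ edges. A feasible $X$ is a sign vector. If it cuts $c$ edges, then
$$f(X)=n(n-1)+6m-8c\le4n^2.$$
With $\varepsilon=1/n^2$ the excess cost is less than $8$, so the cut is maximum. Maximum cut is NP-hard, and has no $2^{o(n)}$-time algorithm under the stated hypothesis. ■

## 9 Concluding Remarks

We have not optimized the polynomials in Theorem 17, and the one in the exponent has high degree. The correct power of $1/\varepsilon$ there is open, as is the exact worst-case gap in Theorem 7. We also do not know whether a scheme polynomial in $k$ exists when small diagonal blocks are prescribed. Lemma 5 is specific to constraints on single rows, and would have to be replaced.
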